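\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{A Short Convergence Proof for the Cooperative Diffusion Gauss-Newton Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of local convergence for the cooperative diffusion Gauss-Newton (GN) method of Wu, Xiong and Tan. Firstly, we write one iteration as a convex combination of the aggregated error and a descent discrepancy. Secondly, we bound the discrepancy by the largest node error and the diameter of the estimates. Finally, one induction shows that both quantities decay geometrically, with explicit conditions on the initial guess, the step size and the network. The original statement needs a repair, because its printed conditions make the convergence radius negative and its perturbation constant grows with time. We recover its conclusion, with its formula for the radius, for an explicit perturbation constant that depends on the mixing of the combination weights. A four-node example shows that this dependence cannot be avoided.
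\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{onlinear} least squares (NLLS) problems arise in sensor localization \cite{Zhao} and in power system state estimation \cite{Li}, where the measurements are spread over a network. The GN method suits them because it uses first derivatives only, and its centralized local theory is classical \cite{Dennis,Ferreira}. A gossip-based version is studied in \cite{Li}, where a perturbed quadratic recursion confines the limiting error to a ball. A similar recursion is applied to a cooperative diffusion version by Wu, Xiong and Tan \cite{Wu}. Their main result asserts exact convergence under conditions on the initial guess, the step size and the connectivity. Their argument compares the cooperative iteration with a non-cooperative one, expands matrix inverses in series, and examines the equilibria of a scalar system. We know of no other proof.

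The purpose of this paper is to obtain exact convergence from two short lemmas and one induction (Theorem 1), with none of those three tools. The proof also gives a linear rate and applies in every dimension.

The result of \cite{Wu} has to be restated before it has content. We show in Section III-D that no initial guess meets its printed hypotheses, so that it is true only vacuously. Corollary 1 proves its conclusion with the same formula for the radius and without the constraints responsible for this defect. We alter one quantity, the perturbation constant $\xi$, and Section III-E shows that the statement would be false if $\xi$ ignored the mixing of the weights. We do not claim the side remarks of \cite{Wu} that a larger initial error causes divergence or that cooperation always accelerates convergence.

The ingredients are known. Lemma 1 is the contraction inequality of Dobrushin \cite{Dobrushin} and Hajnal \cite{Hajnal}. Lemma 2 adapts the classical one-step GN estimate \cite{Dennis,Ferreira} to residuals evaluated at different points. The block maximum norm is standard for diffusion strategies \cite{Sayed}. Coupled bounds on disagreement and error are used for gradient tracking in \cite{Qu} and for a Newton-type method in \cite{Das}. Our contribution is to combine these ideas for the present iteration. All that we use is proved below.

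\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\col\{\cdot\}$ stacks its arguments. For a block vector $v=\col\{v_1,\ldots,v_N\}$,
$$\|v\|_\infty\triangleq\max_k\|v_k\|,\qquad \diam(v)\triangleq\max_{k,l}\|v_k-v_l\|.$$
Thus $\diam$ is a seminorm and $\diam(v)\le2\|v\|_\infty$. Nodes are indexed by $k,l,u$ and time by $i$.

\section{Description of the cooperative diffusion method}
\subsection{Centralized problem}
Node $k\in\mathcal N=\{1,\ldots,N\}$ holds a continuously differentiable residual $f_k$ on $\mathbb R^M$, scalar or vector valued, with Jacobian $F_k$. Put $f=\col\{f_k\}$ and $F=\col\{F_k\}$. The NLLS problem is to minimize $\|f(x)\|^2$. With a constant step size $\alpha\in(0,1]$, centralized GN is
\begin{equation}\label{central}
x^{i+1}=x^i-\alpha[F^T(x^i)F(x^i)]^{-1}F^T(x^i)f(x^i).
\end{equation}

\subsection{Diffusion iteration}
Let $\mathcal N_k$ be the neighborhood of node $k$, including $k$, and let $n_k=|\mathcal N_k|$. The matrix $C=[c_{kl}]$ is nonnegative, its rows sum to one, and $c_{kl}=0$ for $l\notin\mathcal N_k$. Each node aggregates and then updates:
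\begin{equation}\label{alg}
\mathcal X_k^i=\sum_l c_{kl}x_l^i,\qquad x_k^{i+1}=\mathcal X_k^i-\alpha D_k^i,
\end{equation}
where
\begin{equation}\label{dir}
D_k^i\triangleq\Big[\sum_{l\in\mathcal N_k}F_l^T(\mathcal X_l^i)F_l(\mathcal X_l^i)\Big]^{-1}
\sum_{l\in\mathcal N_k}F_l^T(\mathcal X_l^i)f_l(\mathcal X_l^i).
\end{equation}
The subscript $G$ denotes stacking over all nodes. With $G\triangleq C\otimes I_M$ we have $\mathcal X_G^i=Gx_G^i$.

\section{Convergence analysis}
\subsection{Assumptions and constants}
Let $f_{\mathcal N_k}$ and $F_{\mathcal N_k}$ stack the residuals and Jacobians over $\mathcal N_k$. Fix a convex set $\mathbb X$ and a point $x^*\in\mathbb X$, and put $\overline x^*=\col\{x^*,\ldots,x^*\}$.

\textbf{Assumption 1.} There are constants $e_{min}\ge0$ and $\sigma_{min},\sigma_{max},\omega>0$ such that, for every $k$ and all $x,y,z_l\in\mathbb X$:

(1) $F_{\mathcal N_k}^T(x^*)f_{\mathcal N_k}(x^*)=0$ and $\|f_{\mathcal N_k}(x^*)\|\le e_{min}$;

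(2) $\|F_k(x)\|\le\sigma_{max}$ and
$$\sum_{l\in\mathcal N_k}F_l^T(z_l)F_l(z_l)\succeq n_k\sigma_{min}^2I_M;$$

(3) $\|F_{\mathcal N_k}(x)-F_{\mathcal N_k}(y)\|\le\omega\|x-y\|$.

This asks no more than Assumption 2 of \cite{Wu}. There $x^*$ minimizes each neighborhood residual, and the first-order condition in (1) is used in \cite[Sec.~III-E and App.~A]{Wu}. That condition is also necessary for convergence to $x^*$, as one sees by passing to the limit in (\ref{alg}). Item (2) is weaker than the requirement $F_k^TF_k\succeq\sigma_{min}^2I_M$ of \cite{Wu}, which forces $M=1$ for scalar residuals. It holds near $x^*$ whenever each $F_{\mathcal N_k}(x^*)$ has full column rank.

Put $\mu\triangleq\sigma_{min}\min_k\sqrt{n_k}$ and $\chi\triangleq\sigma_{max}/\sigma_{min}\ge1$. For a radius $R\ge0$, the problem enters through
\begin{equation}\label{epsbeta}
\epsilon\triangleq\frac{\omega R}{2\mu}+\frac{\omega e_{min}}{\mu^2},\qquad
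\beta\triangleq\chi+\frac{\omega R}{\sigma_{min}}+\frac{\omega e_{min}}{\mu\sigma_{min}}.
\end{equation}
The weights and the step size enter through
\begin{equation}\label{taudelta}
\tau\triangleq1-\min_{k,l}\sum_u\min\{c_{ku},c_{lu}\},\quad
\delta\triangleq\frac{2\alpha}{1-(1-\alpha)\tau}.
\end{equation}
The number $\tau\in[0,1]$ is the ergodicity coefficient of $C$, and $2\alpha\le\delta\le2$. Suppose that $c_{kl}>0$ for all $l\in\mathcal N_k$. Then $\tau<1$ exactly when every two neighborhoods intersect, which is the connectivity condition \cite[Eq.~(39)]{Wu}.

\subsection{Recursion in time and space}
An ideal direction at node $k$ would be $\mathcal X_k^i-x^*$. We measure the descent discrepancy against it:
$$h_k^i\triangleq\mathcal X_k^i-x^*-D_k^i.$$
Then (\ref{alg}) becomes
\begin{equation}\label{rec}
x_G^{i+1}-\overline x^*=(1-\alpha)(\mathcal X_G^i-\overline x^*)+\alpha h_G^i.
\end{equation}
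The first term on the right is controlled by the following lemma.

\textbf{Lemma 1.} Every block vector $v$ satisfies
$$\|Gv-\overline x^*\|_\infty\le\|v-\overline x^*\|_\infty,\qquad \diam(Gv)\le\tau\diam(v).$$

\textit{Proof}: See Appendix A.

\subsection{Bound on the descent discrepancy}
The second term in (\ref{rec}) has a bound with no additive constant. This is what makes the convergence exact.

\textbf{Lemma 2.} Let Assumption 1 hold. If every $\mathcal X_k^i$ lies in $\mathbb X$ and $\|\mathcal X_G^i-\overline x^*\|_\infty\le R$, then (\ref{dir}) is well defined and
\begin{equation}\label{disc}
\|h_G^i\|_\infty\le\epsilon\|\mathcal X_G^i-\overline x^*\|_\infty+\beta\diam(\mathcal X_G^i).
\end{equation}

\textit{Proof}: See Appendix B.

\subsection{Sufficient conditions for convergence}
We call $R$ \emph{admissible} if $\mathbb X$ contains the closed ball of radius $R$ about $x^*$. If the iterates are assumed to remain in $\mathbb X$, as they are tacitly in \cite{Wu}, every $R$ counts as admissible.

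\textbf{Theorem 1.} Let Assumption 1 hold, let $R$ be admissible, and suppose that
\begin{equation}\label{cond}
\theta\triangleq\epsilon+\beta\tau\delta<1.
\end{equation}
Put $\rho\triangleq1-\alpha(1-\theta)<1$. If the inequalities
\begin{equation}\label{claim}
\|x_G^i-\overline x^*\|_\infty\le R\rho^i,\qquad \diam(x_G^i)\le\delta R\rho^i
\end{equation}
hold for $i=0$, then they hold for all $i$. In particular, every node converges linearly to $x^*$ from any common initial guess $x^0$ with $\|x^0-x^*\|\le R$.

\textit{Proof}: Assume (\ref{claim}) at time $i$ and write $r=R\rho^i\le R$. The estimates lie in $\mathbb X$ by admissibility, and their aggregates do so by convexity. Lemma 1 gives $\|\mathcal X_G^i-\overline x^*\|_\infty\le r$ and $\diam(\mathcal X_G^i)\le\tau\delta r$. Hence $\|h_G^i\|_\infty\le\theta r$ by Lemma 2. Applying $\|\cdot\|_\infty$ and $\diam$ to (\ref{rec}), we get
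\begin{align*}
\|x_G^{i+1}-\overline x^*\|_\infty&\le(1-\alpha)r+\alpha\theta r=\rho r,\\
\diam(x_G^{i+1})&\le(1-\alpha)\tau\delta r+2\alpha\theta r\\
&=[\delta-2\alpha(1-\theta)]r\le\delta\rho r.
\end{align*}
The last line uses $(1-\alpha)\tau\delta=\delta-2\alpha$ and $\delta\le2$. \hfill$\square$

Condition (\ref{cond}) holds if
\begin{equation}\label{three}
\epsilon<1,\qquad\tau<1,\qquad\alpha\le\frac{(1-\epsilon)(1-\tau)}{2\beta},
\end{equation}
because $\delta\le2\alpha/(1-\tau)$. These three inequalities ask for a good initial guess with a small residual, a mixing network, and a suitable step size. The initial guesses may also differ: since $\delta\ge2\alpha$, it suffices that $\|x_G^0-\overline x^*\|_\infty\le\alpha R$.

We now turn to the form of the result given in \cite{Wu}. Let $\Sigma_{min}$ and $\Sigma_{max}$ be the infimum and supremum of the singular values of $F$ over $\mathbb X$, and put
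$$t_1\triangleq\frac{\alpha\omega}{2\Sigma_{min}},\qquad
t_2\triangleq\frac{(1-\alpha)\Sigma_{max}}{\Sigma_{min}}+\frac{\sqrt2N\alpha\omega e_{min}}{\Sigma_{min}^2}.$$
Given a constant $\xi$, let $y_{max}$ be the larger root of
\begin{equation}\label{quad}
y=t_1\|G\|^2y^2+t_2\|G\|y+\alpha\xi.
\end{equation}
The analysis in \cite[App.~B]{Wu} assumes a common initial guess and the overlap condition
\begin{equation}\label{overlap}
\chi^2(n_{k|l}+n_{l|k})<n_l\quad\text{for all }k,l,
\end{equation}
where $n_{k|l}=|\mathcal N_k\setminus\mathcal N_l|$. Its conclusion \cite[Eq.~(54)]{Wu} is
\begin{equation}\label{their}
\|x_G^0-\overline x^*\|<y_{max}\ \Longrightarrow\ \lim_{i\to\infty}\|x_G^i-\overline x^*\|=0.
\end{equation}
This is asserted for a constant $\xi>0$ under the constraints \cite[Eqs.~(51), (52)]{Wu}, which include
$$\|G\|>\frac1{t_2+2\sqrt{t_1\alpha\xi}},\qquad
\alpha<\frac{(1-t_2\|G\|)^2}{4t_1\xi\|G\|^2}.$$
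With $w=2\|G\|\sqrt{t_1\alpha\xi}$, these read $1-t_2\|G\|<w<|1-t_2\|G\||$. Hence $1-t_2\|G\|<0$, and both roots of (\ref{quad}) are negative. This proves (\ref{their}) as printed, but only because its premise never holds. Moreover, the expression for $\xi$ in \cite[Eq.~(41)]{Wu} is not a constant. It contains a geometric sum with $i$ terms and ratio greater than one \cite[Eqs.~(34), (35)]{Wu}.

Theorem 1 removes those constraints and supplies a constant.

\textbf{Corollary 1.} Let Assumption 1 and (\ref{overlap}) hold. Let all nodes start at $x^0$, with $R=\|x^0-x^*\|$ admissible. For any
\begin{equation}\label{xi}
\xi\ge\frac{2\Sigma_{min}}{\omega}\,(\chi+2\sqrt N)\,\tau\delta
\end{equation}
such that (\ref{quad}) has real roots, the implication (\ref{their}) holds, and the convergence is linear.

\textit{Proof}: See Appendix C.

\subsection{Convergence behavior and the choice of weights}
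The conditions of \cite{Wu} involve the weights only through $\|G\|$. The next example shows that this cannot suffice.

\textbf{Example 1.} Take $N=4$ and $M=1$, with every link present except $\{1,2\}$. Let
$$f_1(x)=f_2(x)=1-e^{-x},\qquad f_3(x)=f_4(x)=x,$$
and $x^*=0$. Let $C=I_4-\eta L$, where $L$ is the graph Laplacian and $0<\eta<1/4$. If
\begin{equation}\label{bad}
(1+\alpha/6)(1-4\eta)>1,
\end{equation}
then the iteration does not converge to $x^*$ from any common initial guess $x^0\ne x^*$.

\textit{Proof}: See Appendix D.

On $\mathbb X=[-\ell,\ell]$ with $0<\ell\le0.1$, this example satisfies Assumptions 1 and 2 of \cite{Wu} with $e_{min}=0$, $\omega=2$ and $\chi=e^{2\ell}$. It satisfies (\ref{overlap}) because $\chi^2<3/2$. The weights are positive on all links, and $\|G\|=1$ because $C$ is symmetric and stochastic. For every $\alpha$, (\ref{bad}) holds when $\eta$ is small.

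Freezing the $\xi$ of \cite{Wu} at some fixed iteration does not help. That value tends to zero with $\ell$, so $y_{max}\to2$, and (\ref{their}) is false for small $\ell$. By contrast, with equality in (\ref{xi}), Corollary 1 has $y_{max}>0$ here once $\alpha$, and then $\ell$, are taken small. Finally, $\tau=1-2\eta$, so (\ref{bad}) reads $\alpha>12(1-\tau)/(2\tau-1)$. The step size bound in (\ref{three}) therefore has the right order as $\tau\to1$.

Well-mixing weights need no restriction on the step size. Take $c_{kl}=1/n_k$ on $\mathcal N_k$, assume (\ref{overlap}), and let $n_k\ge n_l$. Then (\ref{overlap}) gives $\chi^2n_{k|l}<|\mathcal N_k\cap\mathcal N_l|$, so
$$1-\sum_u\min\{c_{ku},c_{lu}\}=\frac{n_{k|l}}{n_k}<\frac1{1+\chi^2}\le\frac1{2\chi}.$$
Thus $2\chi\tau<1$. Since $\theta\le\epsilon+2\beta\tau$, condition (\ref{cond}) holds for all $\alpha\in(0,1]$ once $R$ and $e_{min}$ are small enough.

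The same proof covers multi-hop networks. Suppose that the network is connected and $c_{kl}>0$ for all $l\in\mathcal N_k$. Then $C^N$ has positive entries, so Lemma 1 gives $K\ge1$ and $\lambda\in(0,1)$ with $\diam(G^jv)\le K\lambda^j\diam(v)$ for all $j\ge0$. The seminorm $|v|=K^{-1}\sup_j\lambda^{-j}\diam(G^jv)$ satisfies
$$|v|\le\diam(v)\le K|v|,\qquad|Gv|\le\lambda|v|.$$
The induction then proves Theorem 1 with $(\diam,\tau,\beta)$ replaced by $(|\cdot|,\lambda,K\beta)$.

\section{Conclusions}
We proved local linear convergence of the cooperative diffusion GN method by following the largest error and the diameter of the estimates together. The single condition $\epsilon+\beta\tau\delta<1$ accounts for the initial guess, the step size and the network, and it yields the result of \cite{Wu} in a form whose hypotheses can be met. Some link between the step size and the mixing of the weights is necessary. We have not tried to optimize the constants.

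\appendices
\section{Proof of Lemma 1}
Each block of $Gv$ is a convex combination of the blocks of $v$, which gives the first inequality. For the second, fix $k,l$ and subtract $\min\{c_{ku},c_{lu}\}$ from both $c_{ku}$ and $c_{lu}$ for every $u$. The two remaining rows are nonnegative and have the same sum $t\le\tau$. Hence $(Gv)_k-(Gv)_l=t(p-p')$ with $p,p'$ in the convex hull of the blocks of $v$, and $\|p-p'\|\le\diam(v)$. \hfill$\square$

\section{Proof of Lemma 2}
Fix $k$ and omit $i$. Put $z=\mathcal X_k-x^*$ and $s=\diam(\mathcal X_G)$, and let
$$J=\col\{F_l(\mathcal X_l)\}_{l\in\mathcal N_k},\qquad b=\col\{f_l(\mathcal X_l)\}_{l\in\mathcal N_k}.$$
Let $\bar J,\bar b$ be the same stacks with all arguments equal to $\mathcal X_k$, and $J_*,b_*$ those with all arguments equal to $x^*$. By Assumption 1(2), $J^TJ$ is invertible, and $J^+=(J^TJ)^{-1}J^T$ satisfies
$$\|J^+\|^2=\|(J^TJ)^{-1}\|\le\frac1{n_k\sigma_{min}^2}.$$
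Since $D_k=J^+b$, $J^+J=I_M$ and $J_*^Tb_*=0$, we have
\begin{equation}\label{identity}
-h_k=J^+(b-b_*-Jz)+(J^TJ)^{-1}(J-J_*)^Tb_*.
\end{equation}
Each $f_l$ is $\sigma_{max}$-Lipschitz on $\mathbb X$, and each $F_l$ is $\omega$-Lipschitz. Therefore
$$\|b-\bar b\|\le\sqrt{n_k}\,\sigma_{max}s,\qquad\|J-\bar J\|\le\sqrt{n_k}\,\omega s.$$
Assumption 1(3) gives $\|\bar J-J_*\|\le\omega\|z\|$ and
$$\|\bar b-b_*-\bar Jz\|=\Big\|\int_0^1[F_{\mathcal N_k}(x^*+tz)-\bar J]z\,dt\Big\|\le\frac\omega2\|z\|^2.$$
Inserting these four bounds into (\ref{identity}), we obtain
\begin{align*}
\|h_k\|\le{}&\frac{\frac\omega2\|z\|^2+\sqrt{n_k}\,(\sigma_{max}+\omega\|z\|)s}{\sqrt{n_k}\,\sigma_{min}}\\
&+\frac{(\omega\|z\|+\sqrt{n_k}\,\omega s)e_{min}}{n_k\sigma_{min}^2}.
\end{align*}
As $\|z\|\le R$ and $\sqrt{n_k}\,\sigma_{min}\ge\mu$, this is at most $\epsilon\|z\|+\beta s$. \hfill$\square$

\section{Proof of Corollary 1}
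Write $y=y_{max}$. The premise of (\ref{their}) says that $\sqrt NR<y$. Divide (\ref{quad}) by $y$ and use $\|G\|\ge1$ and $\Sigma_{max}\ge\Sigma_{min}$ to get
\begin{equation}\label{budget}
\frac{\omega y}{2\Sigma_{min}}+\frac{\sqrt2N\omega e_{min}}{\Sigma_{min}^2}+\frac\xi y\le1.
\end{equation}

Suppose first that the graph is not complete. For each $l$ there is then a $k$ with $\mathcal N_k\ne\mathcal N_l$, so (\ref{overlap}) gives $\chi^2<n_l$. Hence $\mu^2>\sigma_{max}^2\ge\Sigma_{min}^2/N$, and (\ref{epsbeta}) and (\ref{budget}) give $\epsilon<1-\xi/y$. It follows that
$$\beta\le\chi+2\sqrt N\epsilon\le\chi+2\sqrt N.$$
Also $y\le2\Sigma_{min}/\omega$ by (\ref{budget}), so $\beta\tau\delta\le\xi/y$ by (\ref{xi}). Thus $\theta<1$, and Theorem 1 applies.

If the graph is complete, $D_k^i$ does not depend on $k$, and all nodes follow (\ref{central}). Apply Theorem 1 to a single node holding the residual $f$. For that node $\tau=0$ and $\mu=\Sigma_{min}$, so $\theta=\epsilon<1$ by (\ref{budget}). \hfill$\square$

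\section{Proof of Example 1}
The iteration is defined on the whole line. By symmetry, $x_1^i=x_2^i=a^i$ and $x_3^i=x_4^i=b^i$. Write $p=\mathcal X_1^i$, $q=\mathcal X_3^i$ and $m=e^{-2p}$. Then $p-q=(1-4\eta)(a^i-b^i)$, and
$$D_1^i=\frac{m(e^p-1)+2q}{m+2},\qquad D_3^i=\frac{m(e^p-1)+q}{m+1}.$$
With $\gamma^i=m/[(m+1)(m+2)]>0$, the inequality $e^p-1\ge p$ gives
\begin{align*}
a^{i+1}-b^{i+1}&=p-q+\alpha\gamma^i(e^p-1-q)\\
&\ge(1+\alpha\gamma^i)(1-4\eta)(a^i-b^i).
\end{align*}
The inequality is strict at $i=0$, where $p=x^0\ne0$. Hence $a^i>b^i$ for all $i\ge1$. If both sequences tended to zero, then $\gamma^i\to1/6$. By (\ref{bad}), the positive difference $a^i-b^i$ would eventually increase, which is a contradiction. \hfill$\square$

\begin{thebibliography}{10}
\bibitem{Zhao} T.~Zhao and A.~Nehorai, ``Information-driven distributed maximum likelihood estimation based on Gauss-Newton method in wireless sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~9, pp. 4669--4682, 2007.

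\bibitem{Li} X.~Li and A.~Scaglione, ``Convergence and applications of a gossip-based Gauss-Newton algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~21, pp. 5231--5246, 2013.

\bibitem{Dennis} J.~E. Dennis and R.~B. Schnabel, \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. SIAM, 1996, ch.~10.

\bibitem{Ferreira} O.~P. Ferreira, M.~L.~N. Gon\c{c}alves, and P.~R. Oliveira, ``Local convergence analysis of Gauss-Newton's method under majorant condition,'' arXiv:1003.5004, 2010.

\bibitem{Wu} M.~Wu, N.~Xiong, and L.~Tan, ``Convergence analysis of a cooperative diffusion Gauss-Newton strategy,'' arXiv:1811.12806, 2018.

\bibitem{Dobrushin} R.~L. Dobrushin, ``Central limit theorem for nonstationary Markov chains. I,'' \emph{Theory Probab. Appl.}, vol.~1, no.~1, pp. 65--80, 1956.

\bibitem{Hajnal} J.~Hajnal, ``Weak ergodicity in non-homogeneous Markov chains,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp. 233--246, 1958.

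\bibitem{Sayed} A.~H. Sayed, ``Diffusion adaptation over networks,'' in \emph{Academic Press Library in Signal Processing}. Elsevier, 2014, vol.~3, pp. 323--453.

\bibitem{Qu} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp. 1245--1260, 2018.

\bibitem{Das} S.~Das, L.~Schenato, and S.~Dey, ``On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm,'' arXiv:2602.14830, 2026.
\end{thebibliography}

\end{document}
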